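# The Sample Complexity of Rate-Distortion Estimation in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion function of a data source is the benchmark for learned compressors and variational autoencoders, and in practice it must be estimated from samples. The plug-in estimator is known to be consistent, but the available error bounds grow exponentially with the dimension, and the number of samples actually required has remained unknown. We determine this number for squared error and for every other distortion that is a squared Hilbert distance, such as Hamming distance or absolute error. For every source with a finite second moment, the encoder that is optimal for $n$ samples spends on each of them the population-optimal cost truncated at $\log n$, up to a mean error of five nats in any dimension. When this cost concentrates, the critical sample size at a point $(D,R)$ of slope $-\beta$ is therefore about $e^{R+\beta D}$, which can be exponentially larger than $e^R$. We also find the minimax risk over all sources on an arbitrary set, up to an additive doubly logarithmic term. On the unit ball of an infinite-dimensional space, the minimax error in estimating the distortion at rate $R$ is $(1+o(1))R/(2\log n)$.

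## I. Introduction

A randomized encoder maps an input to a representation from which the input can be approximately reconstructed. The rate-distortion function gives the least mutual information between the two that is compatible with a prescribed reconstruction error [1], [2]. It limits every lossy compressor, and its Lagrangian form is the best objective that a variational autoencoder can reach [3]. To know whether a trained model can still be improved, one must estimate this function for a source that is seen only through samples.

The natural estimate replaces the source by the empirical distribution and optimizes over all encoders. Such an optimization can overfit. It can store the $n$ samples at a cost of $\log n$ nats, and it can place reconstructions at the centers of clusters that occur in the sample by accident. In high dimension the number of possible centers is enormous, and it is not evident how much this second effect can gain.

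### A. Focus and Related Work

We study the following question: *how many samples are needed to estimate the rate-distortion trade-off of an unknown source, and which property of the source determines this number?*

Harrison and Kontoyiannis [4] established consistency of the plug-in estimator on general alphabets. Lei, Hassani and Saeedi Bidokhti [5] pointed out that it cannot exceed $\log n$ and is inaccurate on image data. Yang and Mandt [6] computed sample-based upper and lower bounds, and found that the lower bounds loosen as the dimension grows. The closest finite-sample result is due to Yang, Eckstein, Nutz and Mandt [7]. Using estimates for entropic optimal transport [8], they bound the error in the Lagrangian of a sub-Gaussian source on $\mathbb R^d$ by $C_d\,\beta^{5d/4+O(1)}/\sqrt n$ at slopes $\beta\ge1$. We know of no matching lower bound, and of no result that identifies the error for an individual source.

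Sharper bounds exist for neighbouring problems. For entropic transport between two given marginals, they involve a dimension or a covering number [9]–[11]. In our problem the second marginal is itself fitted to the sample. Dimension-free bounds hold for quantizers with a fixed number of codewords [12], [13], but a bound on mutual information does not limit that number. Lower bounds for estimating the mutual information of a fixed pair of variables appear in [14], [15]. Our first theorem is similar in spirit to the threshold of Chatterjee and Diaconis for importance sampling [16].

The proofs use three known tools. The first is the optimality condition for the rate-distortion problem and for mixture likelihoods [2], [17], [18]. The second is the PAC-Bayesian method with Gaussian perturbations [13], [19], [20]. The third is moment matching, as developed for entropy estimation [21]–[23].

### B. Contributions

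- Theorem 1 describes the plug-in estimator for every source, slope and sample size, up to five nats. It shows that accidental clusters gain at most a constant beyond what is gained by storing individual samples. Corollary 1 gives the resulting formula for the whole empirical curve. The new step is to center the Gaussian perturbation at a sample point and let that point control only the samples lying farther from the reconstruction. This removes both the dimension and the sample size from the error.
- Theorem 2 determines the minimax risk over all sources on any given set, including its leading constant. No estimator improves on the worst-case sample size of the plug-in estimator by more than a polylogarithmic factor. On the unit ball of $\mathbb R^d$, the factor $\beta^{5d/4+O(1)}$ in the error bound becomes $\beta^{d/4}$.

Section II gives the definitions and Section III states the main results. Section IV treats Gaussian, binary and bounded sources. Theorem 1 is proved in Section V, and Section VI concludes. The remaining proofs are in the Appendices.

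### Notation and conventions

Logarithms are natural, $(t)_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $\mathbb H$ is a separable real Hilbert space of finite or infinite dimension. The source alphabet $\mathcal X$ and the reconstruction alphabet $\mathcal U$ are nonempty Borel sets with $\mathcal X\subseteq\mathcal U\subseteq\mathbb H$. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$ with finite second moment. The variables $X,X_1,\dots,X_n$ are independent with law $P$, and $\hat P_n$ is the empirical distribution of $X_1,\dots,X_n$.

## II. Rate-Distortion Functions and Their Estimation

### A. Basic Definitions

**Definition 1 (Rate-distortion function and Lagrangian).** For $P\in\mathcal P(\mathcal X)$, $D>0$ and $\beta\ge0$, let

$$
R_P(D)=\inf\{I(X;U):\mathbb E\|X-U\|^2\le D\},\qquad
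F_P(\beta)=\inf\{I(X;U)+\beta\,\mathbb E\|X-U\|^2\}.
$$

Both infima range over all randomized encoders from $\mathcal X$ to $\mathcal U$.

Since the alphabets are arbitrary, this covers every distortion of the form $\|\Phi(x)-\Phi(u)\|^2$. Examples are Hamming distance (through one-hot vectors), absolute error (through indicators of intervals), squared kernel distances, and squared distances between the features of a fixed network.

For a probability measure $\nu$ on $\mathcal U$, put

$$
K(x,u)=e^{-\beta\|x-u\|^2},\qquad f_\nu(x)=\int K(x,u)\,\nu(du).
$$

We use the classical identities [1], [2]

$$
F_P(\beta)=\inf_\nu\mathbb E[-\log f_\nu(X)],\qquad
R_P(D)=\sup_{\beta\ge0}\{F_P(\beta)-\beta D\}. \tag{1}
$$

Thus $F_P(\beta)=R+\beta D$ at a point $(D,R)$ where the curve has slope $-\beta$. When $\mathcal U=\mathbb R^d$, the number $F_P(\beta)+\frac d2\log(\pi/\beta)$ is the least negative evidence lower bound of a variational autoencoder with Gaussian decoder variance $1/(2\beta)$. It is also the least log-loss of a Gaussian location mixture with that variance.

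Two consequences of (1) will be needed:

$$
\begin{aligned}
F_{P'}(\beta)&\le\log M &&\text{if } P' \text{ is supported on at most } M \text{ points},\\
F_{P'}(\beta)&\ge(1-\eta)F_P(\beta) &&\text{if } P'\ge(1-\eta)P .
\end{aligned} \tag{2}
$$

For the first, take $\nu$ uniform on the support. The second holds because $-\log f_\nu\ge0$.

### B. The Cost of an Input

**Lemma 1 (Duality).** Fix $P\in\mathcal P(\mathcal X)$ and $\beta\ge0$.

(a) Let $W>0$ be jointly distributed with $X$, with $\log W$ integrable. If $\mathbb E[WK(X,u)]\le Z$ for all $u\in\mathcal U$, then $F_P(\beta)\ge\mathbb E\log W-\log Z$.

(b) There is a function $\jmath:\mathcal X\to[0,\infty)$, unique up to $P$-null sets, such that $\mathbb E\jmath(X)=F_P(\beta)$ and $e^{-\jmath}$ is a $P$-almost sure limit of functions $f_\nu$. It satisfies

$$
\mathbb E\big[e^{\jmath(X)}K(X,u)\big]\le1\qquad\text{for all }u\in\mathcal U. \tag{3}
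$$

This is essentially known [2], [17], [18]. Appendix A gives a proof in the present generality.

**Definition 2 (Description cost).** We call $\jmath=\jmath_\beta$ the *description cost* under $P$. The description cost under $\hat P_n$ is denoted by $\hat\jmath$.

When an optimal encoder exists, $\jmath(x)$ is the rate that it spends on $x$ plus $\beta$ times the distortion incurred there. Up to the shift $\beta D$, it is the tilted information of Kostina and Verdú [24]. By Lemma 1, any integrable function $-\log f_\nu$ that satisfies (3) is the description cost.

### C. Main Focus of this Work

We study the *estimation gap* of the plug-in estimator and the *minimax risk*,

$$
\mathcal E_n(P,\beta)=F_P(\beta)-\mathbb EF_{\hat P_n}(\beta),\qquad
\mathcal M_n(\beta)=\inf_{\hat F}\sup_{P\in\mathcal P(\mathcal X)}\mathbb E\big|\hat F(X_1,\dots,X_n)-F_P(\beta)\big|.
$$

The gap is the amount by which the best training objective falls below the best population objective.

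## III. Bounds on the Estimation Gap

### A. The Gap of an Individual Source

**Theorem 1 (Truncation law).** For every $P\in\mathcal P(\mathcal X)$, $\beta\ge0$ and $n\ge1$,

$$
\mathbb E\left[\frac1n\sum_{i=1}^n\Big|\hat\jmath(X_i)-\min\{\jmath(X_i),\log n\}\Big|\right]\le5. \tag{4}
$$

In particular, $\big|\mathcal E_n(P,\beta)-\mathbb E(\jmath(X)-\log n)_+\big|\le5$. Moreover, for every $s\ge1$,

$$
\mathbb E\big(\jmath(X)-\log(en)\big)_+\ \le\ \mathcal E_n(P,\beta)\ \le\ \mathbb E\log\Big(1+\frac{s\,e^{\jmath(X)}}{n}\Big)+\frac{21+4\log s}{s}. \tag{5}
$$

*Proof.* See Section V. ∎

A training point can be encoded as the population optimum would encode it, at cost $\jmath(X_i)$, or stored exactly, at cost $\log n$. The content of (4) is that no encoder does appreciably better than choosing between these two options. Inequality (5) shows that the gap tends to zero when $n$ is large compared with $e^{\jmath}$.

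**Remark 1 (The critical sample size).** Let $V$ be the variance of $\jmath(X)$ and let $c>0$. If $\log n\le F_P(\beta)-c$, the gap is at least $c$ by (2). If $\log n\ge F_P(\beta)+c$, it is at most $5+V/(4c)$, because $(t-c)_+\le t^2/(4c)$. The transition therefore occurs at $\log n=R+\beta D$, within a window set by the fluctuations of the cost.

**Remark 2 (General distortions).** Some assumption on the distortion is necessary. Let $P$ be uniform on a circle, let the reconstructions be finite unions of arcs of total measure at most $\delta$, and let the distortion be $\mathbf 1[x\notin u]$. The description cost is then the constant $-\log(\delta+(1-\delta)e^{-\beta})$, which can be arbitrarily large. Yet $F_{\hat P_n}(\beta)=0$ for every $n$.

### B. The Empirical Rate-Distortion Curve

Define the deterministic curve

$$
R_{P,n}(D)=\sup_{\beta\ge0}\big\{\mathbb E\min\{\jmath_\beta(X),\log n\}-\beta D\big\}.
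$$

**Corollary 1 (Empirical curve).** For every $P\in\mathcal P(\mathcal X)$, $n\ge1$ and $D>0$,

$$
\mathbb E\big|R_{\hat P_n}(D)-R_{P,n}(D)\big|\le11 .
$$

*Proof.* See Appendix B. ∎

This curve has a simple geometric description. Jensen's inequality and the Cauchy–Schwarz inequality give

$$
0\le\min\{F_P(\beta),\log n\}-\mathbb E\min\{\jmath_\beta,\log n\}\le\mathbb E(F_P(\beta)-\jmath_\beta)_+\le\tfrac12\sqrt{\operatorname{Var}\jmath_\beta}.
$$

Hence $R_{P,n}(D)$ is within $\frac12\sup_\beta\sqrt{\operatorname{Var}\jmath_\beta}$ of

$$
\sup_{\beta\ge0}\big\{\min\{F_P(\beta),\log n\}-\beta D\big\}. \tag{6}
$$

Expression (6) is the lower convex envelope of the true curve and the single point $(0,\log n)$.

### C. The Minimax Risk

**Definition 3 (Effective alphabet size).** Let $N(\beta)=\exp\big(\sup_{P\in\mathcal P(\mathcal X)}F_P(\beta)\big)$.

If $\mathcal X$ is covered by $m$ balls of radius $r$ with centers in $\mathcal U$, then (1) gives $N(\beta)\le me^{\beta r^2}$.

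**Theorem 2 (Minimax risk).** Suppose that $N=N(\beta)$ is finite. For every $n\ge1$,

$$
\frac12\log_+\frac Nn-C\log(2+\log N)\ \le\ \mathcal M_n(\beta)\ \le\ \frac12\log_+\frac Nn+7. \tag{7}
$$

If $n\ge N$, the plug-in estimator satisfies

$$
\sup_{P\in\mathcal P(\mathcal X)}\mathbb E\big|F_{\hat P_n}(\beta)-F_P(\beta)\big|\le23\sqrt{\frac Nn\log\frac{en}N}. \tag{8}
$$

*Proof.* See Appendix D. ∎

For any fixed accuracy, $O(N)$ samples therefore suffice and $\Omega(N/(\log N)^C)$ are necessary. The doubly logarithmic term in (7) cannot be dropped. On a set of widely separated points the Lagrangian approaches the entropy, which can be estimated from $O(N/\log N)$ samples [21]–[23].

All our minimax lower bounds come from the next statement.

**Proposition 1 (Sources with few atoms).** Let $P\in\mathcal P(\mathcal X)$ and $\eta\in(0,1/3]$, and put $M=Cn\eta^{-4}\log^2(n/\eta)$. Let $\Psi$ be a real functional on $\mathcal P(\mathcal X)$ such that

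- $\Psi(P')\ge A$ whenever $P'\ge(1-\eta)P$;
- $\Psi(P')\le B$ whenever $P'$ is supported on at most $M$ points.

Then every estimator of $\Psi$ from $n$ samples has worst-case mean absolute error at least $\frac12(1-3\eta)(A-B)$.

*Proof.* See Appendix C. ∎

## IV. Sample Complexity Case Studies

### A. Gaussian Sources

Let $P=\mathcal N(0,I_d)$ and $\mathcal X=\mathcal U=\mathbb R^d$. Put $\phi(\beta)=\beta$ for $\beta\le1/2$ and $\phi(\beta)=\frac12\log(2e\beta)$ otherwise. For $\nu=\mathcal N\big(0,(1-\frac1{2\beta})_+I_d\big)$, Gaussian integration gives

$$
-\log f_\nu(x)=d\,\phi(\beta)+\min\{\beta,\tfrac12\}\,(\|x\|^2-d). \tag{9}
$$

For this function the left side of (3) equals $1$ if $\beta\ge1/2$, and $e^{(2\beta^2-\beta)\|u\|^2}\le1$ otherwise. So (9) is the description cost, and its variance is at most $d/2$.

Write $n=e^{\alpha d}$ and $D=d\Delta$ with $0<\Delta<1$. By Corollary 1 and (6), $R_{\hat P_n}(D)$ is within mean absolute error $11+\sqrt{d/8}$ of

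$$
d\cdot\begin{cases}
\alpha(1-\Delta), & \alpha\le\frac12,\\[1mm]
\alpha-\frac12e^{2\alpha-1}\Delta, & \frac12\le\alpha\le\frac12\log\frac e\Delta,\\[1mm]
\frac12\log\frac1\Delta, & \alpha\ge\frac12\log\frac e\Delta .
\end{cases}
$$

The last line is the true rate $R$. The plug-in estimator thus needs about $e^{R+d/2}$ samples, however small the rate per coordinate. With fewer than $e^{d/2}$ samples it returns, to first order, a straight line.

### B. Binary Sources

Let $\mathcal X=\mathcal U=\{0,1\}^d$, so that the distortion is Hamming distance. Put $\varphi(\beta)=\log\frac2{1+e^{-\beta}}$. For uniform $\nu$ we have $-\log f_\nu\equiv d\varphi(\beta)$, and this function satisfies (3) for the uniform source $P$. Hence $\log N(\beta)=F_P(\beta)=d\varphi(\beta)$, and the empirical curve of $P$ is within mean absolute error 11 of the envelope (6).

At distortion $d\Delta$ with $0<\Delta<1/2$, the slope solves $\varphi'(\beta)=\Delta$, which gives

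$$
N(\beta)=\big(2(1-\Delta)\big)^d .
$$

For $d=1000$ and $\Delta=0.4$, the rate is about 29 bits while $N$ is about $2^{263}$.

No other method can estimate $R(d\Delta)$ for all sources below this threshold. Fix $0<\alpha<\varphi(\beta)$, let $n\le e^{\alpha d}$, and apply Proposition 1 with $\eta=1/d$. By (1) and (2) we may take

$$
A=d\big(\varphi(\beta)-\beta\Delta\big)-1,\qquad
B=d\sup_{\gamma\ge0}\big\{\min\{\varphi(\gamma),\alpha\}-\gamma\Delta\big\}+C\log d .
$$

Since $\varphi$ is increasing and strictly concave, $A-B=\Omega(d)$. Every estimator therefore has worst-case error $\Omega(d)$.

### C. Bounded Sources

Let $\mathcal X$ be the unit ball of $\mathcal U=\mathbb R^d$. Then

$$
d\,\phi(\beta/d)-\tfrac12\log d-C\ \le\ \log N(\beta)\ \le\ d\,\phi(\beta/d).
$$

To see this, rescale the ball to radius $\sqrt d$, which changes the slope to $\beta/d$. The upper bound follows from (1) and (9). For the lower bound, condition $\mathcal N(0,I_d)$ on $d-1\le\|x\|^2\le d$, an event of probability $q\ge1/(C\sqrt d)$. Then apply Lemma 1(a) with $W=1/f_\nu(X)$ and $Z=1/q$.

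For $\beta\ge d/2$, the effective size is thus $(2e\beta/d)^{d/2}$ up to a factor $O(\sqrt d)$. In every dimension it is at most $e^\beta$. This leads to an exact dimension-free rate for the distortion-rate function

$$
D_P(R)=\inf\{D>0:R_P(D)\le R\}=\sup_{\beta>0}\frac{F_P(\beta)-R}{\beta}. \tag{10}
$$

**Corollary 2 (Distortion at a fixed rate).** Let $\mathcal X$ be the closed unit ball of an infinite-dimensional space $\mathcal U=\mathbb H$, and fix $R>0$. As $n\to\infty$,

$$
\inf_{\hat D}\sup_{P\in\mathcal P(\mathcal X)}\mathbb E\big|\hat D-D_P(R)\big|=(1+o(1))\frac{R}{2\log n}.
$$

*Proof.* See Appendix E. ∎

The sample complexity at accuracy $\varepsilon$ is therefore $\exp\big((1+o(1))R/(2\varepsilon)\big)$, even for representations that carry a single bit.

## V. Proof of Theorem 1

The case $\beta=0$ is trivial. Otherwise we rescale $\mathbb H$ and assume $\beta=1$. Write $\jmath_i=\jmath(X_i)$, $\hat\jmath_i=\hat\jmath(X_i)$ and $\mathcal E_n=\mathcal E_n(P,1)$, so that $F_{\hat P_n}=\frac1n\sum_i\hat\jmath_i$.

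### A. Upper Bounds on the Empirical Cost

Apply (3) to $\hat P_n$. Taking $u=X_i$ gives the first inequality below. Integrating over $u$ against measures $\nu$ with $f_\nu\to e^{-\jmath}$ gives the second, almost surely:

$$
\hat\jmath_i\le\log n,\qquad\frac1n\sum_{i=1}^ne^{\hat\jmath_i-\jmath_i}\le1. \tag{11}
$$

Let $\Gamma_i=\hat\jmath_i-\min\{\jmath_i,\log n\}$. The first inequality in (11) implies $(\Gamma_i)_+\le(\hat\jmath_i-\jmath_i)_+\le e^{\hat\jmath_i-\jmath_i-1}$. The second then yields

$$
\frac1n\sum_{i=1}^n(\Gamma_i)_+\le\frac1e. \tag{12}
$$

We also have $\hat\jmath_i-\min\{\jmath_i,\log(en)\}\le e^{\hat\jmath_i-\jmath_i}-1$. If $\jmath_i\le\log(en)$, this is the inequality $t\le e^t-1$, and otherwise the left side is at most $-1$. Averaging gives

$$
F_{\hat P_n}\le\frac1n\sum_{i=1}^n\min\{\jmath_i,\log(en)\}. \tag{13}
$$

Taking expectations proves the lower bound in (5).

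### B. A Deviation Bound Anchored at a Sample Point

For the other direction we construct weights to which Lemma 1(a) applies under $\hat P_n$. Fix $s>0$ and put

$$
a(x)=\frac{e^{\jmath(x)}}n,\qquad b(x)=\frac{a(x)}{1+s\,a(x)},\qquad\delta=\frac4s .
$$

Then $b\le1/s$, and (3) reads $\int a(x)K(x,u)\,P(dx)\le1/n$.

**Lemma 2 (Anchored deviation).** There are random variables $T_1,\dots,T_n\ge0$, with $\mathbb P(T_i>y)\le e^{-y}$ for all $y\ge0$, such that for all $i$ and all $u\in\mathcal U$ simultaneously,

$$
\sum_{j:\ \|X_j-u\|\ge\|X_i-u\|}b(X_j)K(X_j,u)\ \le\ 1+\delta(4+T_i). \tag{14}
$$

The idea is as follows. If $r=\|X_i-u\|^2$, a noisy version of $u$ can be specified relative to $X_i$ with $O(1+r^2)$ nats. Each term in (14) is at most $e^{-r}/s$, and this exponential decay pays for the description at every distance.

*Proof.* Fix an orthonormal basis of $\mathbb H$. For an integer $k\ge1$ and $v\in\mathbb H$, let $\gamma_{k,v}$ be the law of a sequence $\theta$ of independent Gaussian coordinates with means $v_l$ and variance $\sigma_k^2=1/(8k)$. Define $\langle\theta,z\rangle=\sum_l\theta_lz_l$ when the series converges, and $0$ otherwise. This function is jointly measurable. For each fixed $z\in\mathbb H$, its law under $\gamma_{k,v}$ is $\mathcal N(\langle v,z\rangle,\sigma_k^2\|z\|^2)$. Moreover,

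$$
\mathrm{KL}(\gamma_{k,v}\,\|\,\gamma_{k,0})=4k\|v\|^2 .
$$

*Step 1: definition of $T_i$.* Fix $i$, let $t=2s/e^2$, and set

$$
h_{k,\theta}(x)=t\,a(x)\exp\Big\{2\langle\theta,x-X_i\rangle-(1+2\sigma_k^2)\|x-X_i\|^2\Big\},
$$

$$
G_k=\int\exp\Big\{-n\int h_{k,\theta}\,dP\Big\}\prod_{j\ne i}\big(1+h_{k,\theta}(X_j)\big)\ \gamma_{k,0}(d\theta).
$$

The integrand is zero when $\int h_{k,\theta}\,dP=\infty$. Given $X_i$, the other samples are independent with law $P$. Since $(1+p)^{n-1}e^{-np}\le1$ for $p\ge0$, Tonelli's theorem gives $\mathbb EG_k\le1$. Let

$$
T_i=\log_+\sum_{k\ge1}2^{-k}G_k .
$$

Markov's inequality gives the required tail bound, and $\log G_k\le k+T_i$ for every $k$.

*Step 2: change of measure.* From now on the sample is fixed. Given $u\in\mathcal U$, put

$$
v=u-X_i,\qquad r=\|v\|^2,\qquad k=\lfloor r\rfloor+1,
$$

and let $\mathbb E_\theta$ denote expectation under $\gamma_{k,v}$. Because $2\langle v,x-X_i\rangle-\|x-X_i\|^2=r-\|x-u\|^2$, we can write

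$$
h_{k,\theta}(x)=c(x)\,\xi_x,\qquad c(x)=t\,e^r a(x)K(x,u).
$$

Here $\xi_x$ is log-normal, with

$$
\mathbb E_\theta\xi_x=1,\qquad\mathbb E_\theta\xi_x^2=\exp\Big\{\frac{\|x-X_i\|^2}{2k}\Big\}.
$$

In particular the perturbation is unbiased, and (3) gives $n\,\mathbb E_\theta\int h_{k,\theta}\,dP\le te^r$. Changing measure from $\gamma_{k,0}$ to $\gamma_{k,v}$ in $G_k$ and applying Jensen's inequality, we obtain

$$
\sum_{j\ne i}\mathbb E_\theta\log\big(1+h_{k,\theta}(X_j)\big)\le te^r+4kr+\log G_k\le te^r+4kr+k+T_i. \tag{15}
$$

*Step 3: points farther than the anchor.* Suppose that $\rho=\|x-u\|^2\ge r$. Since $\|x-X_i\|^2\le2\rho+2r$,

$$
c(x)\,\mathbb E_\theta\xi_x^2\le t\,a(x)\exp\Big\{-\Big(1-\frac1k\Big)(\rho-r)+\frac{2r}k\Big\}\le e^2t\,a(x)=2s\,a(x).
$$

We use $\log(1+y)\ge y/(1+y/2)$ for $y\ge0$, and then Jensen's inequality under the probability measure with density $\xi_x$:

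$$
\mathbb E_\theta\log\big(1+c(x)\xi_x\big)\ge\mathbb E_\theta\frac{c(x)\xi_x}{1+c(x)\xi_x/2}\ge\frac{c(x)}{1+c(x)\mathbb E_\theta\xi_x^2/2}\ge te^r\,b(x)K(x,u).
$$

The terms of (15) with $\|X_j-u\|^2<r$ are nonnegative and may be dropped. We have $4kr+k\le(4r+1)(r+1)\le4e^r$, because the maximum of $(4r+1)(r+1)e^{-r}$, attained at $r=(3+\sqrt{73})/8$, is below $3.91$. Dividing (15) by $te^r$ shows that the terms $j\ne i$ of (14) sum to at most $1+(4+T_i)/t$. The term $j=i$ is at most $1/s$. Finally,

$$
\frac{e^2(4+T_i)}{2s}+\frac1s\le\frac{4(4+T_i)}s. \qquad\blacksquare
$$

### C. From Anchored Bounds to Feasible Weights

A bound through $\max_iT_i$ would depend on $n$. We avoid it by lowering the weight of each point whose $T_i$ is large.

**Lemma 3 (Feasible weights).** For every $\tau\ge0$, almost surely, for all $u\in\mathcal U$,

$$
\sum_{i=1}^nb(X_i)\,e^{-(T_i-\tau)_+}K(X_i,u)\le1+\delta(5+\tau).
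$$

*Proof.* Let $y_0=1+\delta(4+\tau)$ and $\psi(y)=e^{-(y-y_0)_+/\delta}$. Given $u$, relabel the samples in order of nonincreasing distance from $u$. Put $S_0=0$ and $S_i=\sum_{j\le i}b(X_j)K(X_j,u)$.

Lemma 2 gives $S_i\le1+\delta(4+T_i)$, so $\psi(S_i)\ge e^{-(T_i-\tau)_+}$. As $\psi$ is nonincreasing, the sum to be bounded is at most

$$
\sum_{i=1}^n(S_i-S_{i-1})\,\psi(S_i)\le\int_0^\infty\psi(y)\,dy=y_0+\delta. \qquad\blacksquare
$$

We now apply Lemma 1(a) to $\hat P_n$, giving the $i$-th sample the weight

$$
W_i=n\,b(X_i)\,e^{-(T_i-\tau)_+}=\frac{e^{\jmath_i-(T_i-\tau)_+}}{1+se^{\jmath_i}/n}.
$$

By Lemma 3 we may take $Z=1+\delta(5+\tau)$. Since $\mathbb E(T_i-\tau)_+\le e^{-\tau}$, taking expectations yields

$$
\mathcal E_n\le\mathbb E\log\Big(1+\frac{se^{\jmath(X)}}n\Big)+e^{-\tau}+\log\Big(1+\frac{4(5+\tau)}s\Big). \tag{16}
$$

The choice $\tau=\log s$ proves the upper bound in (5).

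For (4), take $s=1$ and $\tau=2$ in (16), and use $\log(1+e^y)\le(y)_++\log2$. Because $\log2+e^{-2}+\log29<4.2$,

$$
\mathbb E\Big[\frac1n\sum_{i=1}^n\Gamma_i\Big]=\mathbb E(\jmath(X)-\log n)_+-\mathcal E_n\ge-4.2 .
$$

Together with (12) and $|\Gamma_i|=2(\Gamma_i)_+-\Gamma_i$, this bounds the left side of (4) by $2/e+4.2<5$. ∎

## VI. Summary and Further Observations

For distortions of Hilbert type, the law of the description cost determines the gap of the plug-in estimator up to an absolute constant. Inputs that cost more than $\log n$ are charged $\log n$, and the others keep their population cost on average. The dimension matters only through this cost. In the worst case over an alphabet, the sample complexity at fixed accuracy is the effective size $N(\beta)$, up to polylogarithmic factors.

Three questions are left open. First, we do not claim that (8) is sharp when $n$ is much larger than $N$. In particular, for fixed $d$ and $\beta$ the bound of [7] has no logarithmic factor in $n$. Second, we have not determined which alphabets allow a logarithmic saving over the plug-in estimator, as entropy estimation does. Third, Remark 2 rules out a truncation law for all distortions, but it may extend to other Bregman divergences, such as the one used in the information bottleneck.

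## Appendix A: Proof of Lemma 1

(a) For every $\nu$, Jensen's inequality gives $\mathbb E\log(Wf_\nu(X))\le\log\mathbb E[Wf_\nu(X)]\le\log Z$. Now use (1).

(b) Let $\mathcal F$ be the closure of $\{f_\nu\}$ in $L^2(P)$. It is convex, closed and bounded, hence weakly compact. The functional $f\mapsto\mathbb E[-\log f]$ is convex, and it is lower semicontinuous on $\mathcal F$ by Fatou's lemma. It therefore has a minimizer $f^\star$. The minimum is finite, since $f_0=K(\cdot,u_0)$ has a finite value for any $u_0\in\mathcal U$. Strict convexity makes $f^\star$ unique.

Choose $\nu_m$ with $f_{\nu_m}\to f^\star$ almost surely. For $0<t<1$, dominated convergence gives

$$
F_P(\beta)\le\lim_m\mathbb E\big[-\log((1-t)f_{\nu_m}+tf_0)\big]\le\mathbb E[-\log f^\star]-\log(1-t).
$$

Letting $t\downarrow0$ shows that the minimum equals $F_P(\beta)$. Set $\jmath=-\log f^\star$.

For $u\in\mathcal U$ let $Y=K(X,u)/f^\star(X)$. Optimality of $f^\star$ gives $\mathbb E[t^{-1}\log(1+t(Y-1))]\le0$. For $t\le1/2$ the integrand is at least $-2\log2$, and it increases to $Y-1$ as $t\downarrow0$. Monotone convergence proves (3). ∎

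For empirical distributions, the infimum in (1) can be restricted to a fixed countable family of measures. Hence $F_{\hat P_n}(\beta)$ is measurable. So is $\hat\jmath(X_i)$, as the limit along a measurably chosen minimizing sequence.

## Appendix B: Proof of Corollary 1

Let $A_\beta=\frac1n\sum_i\min\{\jmath_\beta(X_i),\log n\}$ and $Y=R_{\hat P_n}(D)-R_{P,n}(D)$. By (1) and (4), $\mathbb ER_{\hat P_n}(D)\ge\mathbb EA_\beta-5-\beta D$ for every $\beta$. Hence $\mathbb EY\ge-5$.

The function $F_{\hat P_n}$ is nondecreasing, vanishes at $0$, and is at most $\log n$. Its supremum in (1) can therefore be restricted to $\beta\le(\log n)/D$. Round $\beta$ up to one of the values $\beta_j=j/D$ with $1\le j\le\lfloor\log n\rfloor+1$. Using (12),

$$
R_{\hat P_n}(D)\le1+\max_j\{F_{\hat P_n}(\beta_j)-\beta_jD\}\le2+R_{P,n}(D)+\sum_j(A_{\beta_j}-\mathbb EA_{\beta_j})_+ .
$$

Each $A_\beta$ has standard deviation at most $(\log n)/(2\sqrt n)$. The last sum thus has mean at most $\log(en)\log n/(4\sqrt n)<1$. So $\mathbb E(Y)_+\le3$, and $\mathbb E|Y|=2\,\mathbb E(Y)_+-\mathbb EY\le11$. ∎

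## Appendix C: Proof of Proposition 1

Set

$$
m=\frac{64n}\eta,\qquad L=\Big\lceil6+\log\frac{4m}\eta\Big\rceil,\qquad\epsilon=\frac{\eta^2}{2L^2}.
$$

*Matching moments.* Let $p$ be a polynomial of degree at most $L$. Markov's polynomial inequality states that $\sup_{[0,1]}|p'|\le2L^2\sup_{[0,1]}|p|$. So $p$ varies by at most $\eta^2\sup_{[0,1]}|p|$ on $[0,\epsilon]$. This gives $\sup_{[0,1]}|p|\le2\sup_{[\epsilon,1]}|p|$, and hence

$$
|p(0)-p(\epsilon)|\le2\eta^2\sup_{[\epsilon,1]}|p| .
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[\epsilon,1]$, of total variation at most $2\eta^2$, with $p(0)-p(\epsilon)=\int p\,d\omega$ for all such $p$. Its total mass is zero, so its positive and negative parts $\omega_\pm$ each have mass at most $\eta^2$. The measures

$$
\mu_0=\delta_0+\omega_-,\qquad\mu_1=\delta_\epsilon+\omega_+
$$

have mass between $1$ and $2$, and their moments agree up to order $L$.

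*Two random sources.* For $j\in\{0,1\}$, let $\{(\lambda_l,Z_l)\}$ be a Poisson process on $[\epsilon,1]\times\mathcal X$ with intensity $m\lambda^{-1}\mu_j(d\lambda)\,P(dz)$. Put

$$
\Xi_j=m\,\mu_j(\{0\})\,P+\sum_l\lambda_l\delta_{Z_l},\qquad P_j=\Xi_j/\Xi_j(\mathcal X).
$$

If $\Xi_1=0$, let $P_1$ be a fixed point mass. Both sources belong to $\mathcal P(\mathcal X)$.

For $j=0$, the sum $\sum_l\lambda_l$ has mean at most $m\eta^2$. With probability at least $1-\eta$ it is at most $m\eta$. In that case $P_0\ge(1-\eta)P$, and so $\Psi(P_0)\ge A$.

For $j=1$, the number of atoms has mean at most $2m/\epsilon$. With probability at least $1-\eta$ it is at most $2m/(\epsilon\eta)=256\,nL^2\eta^{-4}\le M$. In that case $\Psi(P_1)\le B$.

*The samples are nearly indistinguishable.* Given $\Xi_j$, draw a Poisson process with intensity $\Xi_j$. By the marking theorem, the resulting multiset can be generated as follows. For each $k\ge1$, draw $Y_k$ independent points from $P$ and repeat each of them $k$ times. Here the $Y_k$ are independent Poisson variables with means

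$$
\kappa_{j,k}=\frac mk\int e^{-\lambda}\frac{\lambda^{k-1}}{(k-1)!}\,\mu_j(d\lambda),\qquad 0^0=1 .
$$

The total variation distance between the two multiset laws is thus at most $\sum_k|\kappa_{0,k}-\kappa_{1,k}|$. Expand $e^{-\lambda}$ in its power series. Terms of total degree at most $L$ cancel, and every other moment differs by at most $2$. Therefore

$$
\sum_k|\kappa_{0,k}-\kappa_{1,k}|\le2m\sum_{q>L}\frac{2^q}{q!}\le2m\,e^{2e-L}\le\frac\eta2 .
$$

The size of the multiset has mean at least $m$ and variance $m\int(1+\lambda)\,d\mu_j\le4m$. By Chebyshev's inequality, it is below $n\le m/2$ with probability at most $16/m\le\eta/4$. Otherwise, $n$ of its elements drawn without replacement are, given $\Xi_j$, independent with law $P_j$. The laws of $n$ samples under the two priors are consequently within total variation distance $\eta$.

*Conclusion.* We may assume $A\ge B$. Let $\bar\Psi$ be an estimator clipped to $[B,A]$, and let $\mathbb E_j$ denote expectation under prior $j$. The mean errors of the original estimator under the two priors are at least

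$$
\mathbb E_0[A-\bar\Psi]-\eta(A-B)\qquad\text{and}\qquad\mathbb E_1[\bar\Psi-B]-\eta(A-B).
$$

Since $\mathbb E_0\bar\Psi-\mathbb E_1\bar\Psi\le\eta(A-B)$, their sum is at least $(1-3\eta)(A-B)$. ∎

## Appendix D: Proof of Theorem 2

We first show that every source satisfies

$$
\mathbb Ee^{\jmath(X)}\le N. \tag{17}
$$

For $c\ge1$, let $w=\min\{e^\jmath,c\}$, and let $P'\in\mathcal P(\mathcal X)$ have density $w/\mathbb Ew(X)$ with respect to $P$. By (3), $\int K(x,u)\,P'(dx)\le1/\mathbb Ew(X)$ for all $u$. Lemma 1(a) with $W=1$ gives $\log\mathbb Ew(X)\le F_{P'}(\beta)\le\log N$. Now let $c\to\infty$.

*Upper bound in (7).* Let $A_\beta$ be as in Appendix B, and put $g=\log_+(N/n)$. By Jensen's inequality and (17),

$$
0\le F_P(\beta)-\mathbb EA_\beta\le\mathbb E\log(1+e^{\jmath(X)}/n)\le g+\log2 .
$$

By (4), $\mathbb E|F_{\hat P_n}(\beta)-\mathbb EA_\beta|\le5+(\log n)/(2\sqrt n)\le6$. The estimator $F_{\hat P_n}(\beta)+g/2$ therefore has risk at most $g/2+7$.

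*Lower bound in (7).* Let $\Lambda=\log N$. The claim is trivial if $\Lambda<3$ or $n\ge N$. Otherwise choose $P$ with $F_P(\beta)\ge\Lambda-1$, and apply Proposition 1 with $\eta=1/\Lambda$. By (2) we may take $A=\Lambda-2$ and $B=\log M\le\log n+C\log\Lambda$. Since $A-B\le\Lambda$, the risk is at least $\frac12(A-B)-\frac32$, which proves the claim.

*Proof of (8).* Let $q=n/N$, $\ell=\log(eq)$ and $s=\sqrt{q\ell}$. Then $1\le s\le q$, so $21+4\log s\le21\ell$. By (5) and (17),

$$
\mathcal E_n(P,\beta)\le\frac sq+\frac{21\ell}s=22\sqrt{\ell/q}.
$$

By (13), (17) and the inequality $y^2\le e^y$ for $y\ge0$,

$$
2\,\mathbb E\big(F_{\hat P_n}(\beta)-F_P(\beta)\big)_+\le\mathbb E\Big|\frac1n\sum_i\jmath(X_i)-F_P(\beta)\Big|\le\sqrt{N/n}.
$$

The mean absolute error is the sum of the left sides of the last two displays. ∎

## Appendix E: Proof of Corollary 2

We first check that $N(\beta)=e^\beta$. Taking $\nu=\delta_0$ gives $F_P(\beta)\le\beta$ for every source. Conversely, let $P$ be uniform on $d$ orthonormal vectors. The kernel $K$ is positive definite with unit diagonal, so the Cauchy–Schwarz inequality gives

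$$
\mathbb EK(X,u)\le\sqrt{\mathbb EK(X_1,X_2)}\le\sqrt{1/d+e^{-2\beta}} .
$$

By Lemma 1(a), $F_P(\beta)\to\beta$ as $d\to\infty$.

*Lower bound.* Let $\beta=\log^2n$ and $\eta=1/\beta$, and choose $P$ with $F_P(\beta)\ge\beta-1$. If $P'\ge(1-\eta)P$, then (2) and (10) give $D_{P'}(R)\ge1-(R+2)/\beta$.

If $P'$ is supported on at most $M$ points, then $F_{P'}(\gamma)\le\min\{\gamma,\log M\}$ for every $\gamma$. So $D_{P'}(R)\le1-R/\log M$ once $\log M\ge R$. In Proposition 1 we have $\log M=\log n+O(\log\log n)$, and the lower bound follows.

*Upper bound.* The function $g_P(z)=zF_P(1/z)$ is the infimum of $zI(X;U)+\mathbb E\|X-U\|^2$ over encoders. It is nondecreasing and takes values in $[0,1]$. By (10),

$$
D_P(R)=\sup_{0<z\le1/R}\{g_P(z)-Rz\}.
$$

For large $n$, let $z_0=1/(\log n-\sqrt{\log n})$ and

$$
\mathcal Z=\Big\{z_0+\frac j{\log^2n}\ :\ 0\le j\le\Big\lceil\frac{\log^2n}R\Big\rceil\Big\}.
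$$

Rounding $z$ up to $\mathcal Z$ increases it by at most $z_0$. Hence

$$
0\le D_P(R)-\max_{z\in\mathcal Z}\{g_P(z)-Rz\}\le Rz_0 .
$$

The estimator $\hat D=\max_{z\in\mathcal Z}\{g_{\hat P_n}(z)-Rz\}+Rz_0/2$ therefore has risk at most

$$
\frac{Rz_0}2+\sum_{z\in\mathcal Z}z\,\mathbb E\big|F_{\hat P_n}(1/z)-F_P(1/z)\big| .
$$

The sum has $O(\log^2n)$ terms, and $z=O(1)$ in each. Since $N(1/z)/n\le e^{-\sqrt{\log n}}$ on $\mathcal Z$, inequality (8) makes the sum $o(1/\log n)$, uniformly in $P$. ∎
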